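# A two-step proof of the Goemans–Williamson type guarantee for subcohort selection

Claude

*Autonomous unpublished manuscript*

**Overview & Key Findings:**

- ▶ **Result:** Hyperplane rounding of an optimal solution of Worah's anchored relaxation retains, in expectation, at least a fraction $\alpha$ of the optimal value. To three decimals, $\alpha=0.820$.
- ▶ **Proof:** Two applications of Cauchy–Schwarz suffice. The first alone gives the sensitivity bound.
- ▶ **Constant:** $\alpha=\frac4\pi\inf_{0<t\le1}\frac{\arcsin t}{t(1+t)}$, and a hand calculation gives $0.8197<\alpha<0.82$.
- ▶ **Full Strength:** For the program and rounding as Worah states them, no larger constant is valid. The published 0.820 must be read as a rounded figure.

## 1. Motivation: Why Not Quote the Directed-Cut Analysis?

**The Theorem:** Worah (AISTATS 2026) selects a subcohort of patients by solving a vector program and cutting the vectors with a random hyperplane. The main theorem of that work is an approximation factor of 0.820. The model, the algorithm and the theorem are Worah's. This note gives a short, self-contained proof.

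**What Earlier Analyses Give:**

- ▶ **Hyperplane Rounding:** Up to scale, the objective is the MAX DI-CUT relaxation of **Goemans & Williamson (*J. ACM*, 1995)**, with an arc from each case to each control. Their analysis treats an arc through the three angles of a spherical triangle and gives only 0.796.
- ▶ **Other Roundings:** **Feige & Goemans (1995)**, **Lewin, Livnat & Zwick (2002)** and **Brakensiek et al. (2023)** raised the MAX DI-CUT ratio, eventually to 0.87446 with computer assistance. They change both the relaxation and the rounding, so their bounds do not apply here. We borrow from this literature the standard splitting of a vector into parts parallel and orthogonal to the anchor.

> **One-Angle Principle**
>
> At an optimum, the events "this case is selected" and "this control is rejected" are nested. Their joint probability therefore depends on a single angle. The proof needs no three-vector probability formula, no minimization in several variables and no computer search.

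## 2. Problem, Rounding & Main Theorem

**Subcohorts:** The cases $U$ and controls $V$ are disjoint nonempty sets, with $n=|U|+|V|$. We are given profiles $x_i\in\mathbb R^d$, an anchor $u_0\in U$, a margin $\theta>0$ and a sparsity bound $s$. For $T\subseteq U\cup V$, put
$$\operatorname{sens}(T)=\frac{|T\cap U|}{n},\qquad \operatorname{val}(T)=\operatorname{sens}(T)\cdot\frac{|V\setminus T|}{|V|}.$$
Thus $\operatorname{val}(T)\le\operatorname{sens}(T)$, with equality if $T$ contains no control.

**The Anchored Program (P):** The variables are $h\in\mathbb R^d$ and unit vectors $v_i\in\mathbb R^n$. Writing $e=v_{u_0}$, maximize
$$F(v)=\frac1{n|V|}\sum_{u\in U,\;u'\in V}f_{uu'},\qquad f_{uu'}=\tfrac14\langle e+v_u,\;e-v_{u'}\rangle,$$
subject to $\|h\|_2=1$, $\|h\|_1\le s$ and
$$\langle h,x_u\rangle\le-\theta\langle v_u,e\rangle\quad(u\in U),\qquad \langle h,x_{u'}\rangle\ge\theta\bigl(1-\langle v_{u'},e\rangle\bigr)\quad(u'\in V).$$
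Worah's summand is $\frac83f_{uu'}$. Our scaling puts the objective in units of sensitivity and changes neither the optimizers nor the approximation ratio.

Assume (P) is feasible, and let $\mathrm{SDP}$ be its maximum. Call a set $T\ni u_0$ *feasible* if, for some $h$, the constraints hold with $v_i=e$ on $T$ and $v_i=-e$ off $T$. These vectors give $F(v)=\operatorname{val}(T)$. Hence the integral optimum $\mathrm{OPT}$, the largest value of a feasible set, is at most $\mathrm{SDP}$.

**Rounding:** Draw $\gamma\sim\mathcal N(0,I_n)$ and output
$$S=\{i:\operatorname{sign}\langle v_i,\gamma\rangle=\operatorname{sign}\langle e,\gamma\rangle\}.$$

**The Constant:** Let $\alpha$ be the largest number such that
$$\frac2\pi\arcsin t\;\ge\;\alpha\,\frac{t(1+t)}2\qquad\text{for all }t\in[0,1].\tag{1}$$

> **Theorem 1 (Worah's guarantee, with the exact constant).** If $S$ is obtained by rounding any optimal solution of (P), then
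> $$\mathbb E\operatorname{sens}(S)\;\ge\;\mathbb E\operatorname{val}(S)\;\ge\;\alpha\,\mathrm{SDP}\;\ge\;\alpha\,\mathrm{OPT}.$$
> In particular, $\mathbb E\operatorname{sens}(S)\ge\alpha\operatorname{sens}(T)$ for every feasible $T$ containing no control.
>
> **Lemma 2 (Value).** $0.8197<\alpha<0.82$.
>
> **Proposition 3 (Sharpness).** For every $\beta>\alpha$, there is an instance of (P) on which rounding any optimal solution gives $\mathbb E\operatorname{sens}(S)<\beta\,\mathrm{OPT}$.

## 3. Proof of Theorem 1: Cauchy–Schwarz Twice

Put $w_i=v_i$ for cases and $w_i=-v_i$ for controls. A *pair* $i,j$ means one case and one control, in either order. Its term in the objective is
$$f_{ij}=\tfrac14\langle e+w_i,\;e+w_j\rangle.$$

Let $a_i\in[0,\pi]$ be the angle between $e$ and $w_i$, and let $A_i$ be the event $\langle w_i,\gamma\rangle\langle e,\gamma\rangle>0$. Up to a null set, $A_i$ says that $i\in S$ if $i$ is a case, and that $i\notin S$ if $i$ is a control. The projection of $\gamma$ onto a plane containing $e$ and $w_i$ has uniform direction. This gives the Goemans–Williamson formula $\Pr(A_i)=1-a_i/\pi$.

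**Step 1: Either Patient Pays for the Pair.** Fix a pair $i,j$ and let $t=\cos(a_i/2)$. Then $\langle e+w_i,e\rangle=2t^2$ and $\|e+w_i\|=2t$, so Cauchy–Schwarz gives
$$f_{ij}=\frac{2t^2+\langle e+w_i,w_j\rangle}4\le\frac{t(1+t)}2.$$
By (1),
$$\Pr(A_i)=1-\frac{a_i}\pi=\frac2\pi\arcsin t\;\ge\;\alpha f_{ij}.\tag{2}$$

**Step 2: At an Optimum, the Two Events Are Nested.** Write $w_i=(\cos a_i)\,e+y_i$ with $y_i\perp e$. Then
$$4f_{ij}=(1+\cos a_i)(1+\cos a_j)+\langle y_i,y_j\rangle.$$
Turn all the $y_i$ to one common direction orthogonal to $e$, keeping their lengths. This preserves $e$, the unit norms and every $\langle v_i,e\rangle$, so the solution stays feasible with the same $h$. It replaces each $\langle y_i,y_j\rangle$ by $\|y_i\|\|y_j\|$, which is at least as large by Cauchy–Schwarz.

By optimality, equality already held for every pair. So, in the original solution, $w_i$ and $w_j$ lie on a common semicircle from $e$ to $-e$.

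Order the pair so that $a_j\le a_i$. If $a_i=\pi$, then $A_i$ is empty. Otherwise $w_j$ lies on the short arc from $e$ to $w_i$, so it is a nonnegative combination of these two vectors. In both cases $A_i\subseteq A_j$, and (2) gives
$$\Pr(A_i\cap A_j)=\Pr(A_i)\ge\alpha f_{ij}.$$
Summing over pairs,
$$\mathbb E\operatorname{val}(S)=\frac1{n|V|}\sum_{u\in U,\;u'\in V}\Pr(A_u\cap A_{u'})\;\ge\;\alpha\,\mathrm{SDP}.$$
The two outer inequalities of the theorem were noted in Section 2. ∎

## 4. Proof of Lemma 2: Three Decimals by Hand

Let $g(t)=(\arcsin t)/t$, so that $\alpha=\frac4\pi\inf_{0<t\le1}g(t)/(1+t)$. We expand $g$ at $t=4/5$.

**One Function Value:** We have
$$\arcsin\tfrac45=2\arctan\tfrac12=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)4^k}.$$
The partial sums with seven and eight terms place this number between $0.92729$ and $0.92730$. Hence
$$1.1591<g(\tfrac45)<1.1592,\qquad 0.634<g'(\tfrac45)=\tfrac54\bigl(\tfrac53-g(\tfrac45)\bigr)<0.635.$$

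**Upper Bound:** Taking $t=4/5$ gives $\alpha<\frac4\pi\cdot0.644<0.82$.

**Lower Bound:** The series $g(t)=1+t^2/6+3t^4/40+\cdots$ has nonnegative coefficients, so $g''\ge1/3$ on $(0,1)$. With $r=t-4/5$, Taylor's theorem gives, for $0<t\le1$,
$$g(t)-0.6438\,(1+t)\;\ge\;0.0002-0.01|r|+\frac{r^2}6\;=\;0.00005+\frac{(|r|-0.03)^2}6\;>\;0.$$
Therefore $\alpha\ge\frac4\pi\cdot0.6438>0.8197$. ∎

## 5. Proof of Proposition 3: No Larger Constant Holds

The guarantee is now proved. This section shows that the short argument loses nothing.

**The Instance:** Given $\beta>\alpha$, choose $t\in(0,1)$ such that $p=\frac2\pi\arcsin t$ and $q=\frac{t(1+t)}2$ satisfy $p/q<\beta$. Put $a=2\arccos t$. For a large integer $m$, put $k=\lceil mq\rceil-2$. Take $d=2$ and $s=\theta=1$, with these patients:

| Patients | Profile |
|---|---|
| The anchor | $(-1,\,-1)$ |
| $k$ further cases | $(-\cos a,\,-1)$ |
| $m-k$ further cases | $(-\cos a,\,1)$ |
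| One control | $(2,\,2)$ |

The norm constraints make $h$ a signed coordinate vector. The anchor's constraint then leaves only $(0,1)$ and $(1,0)$. For both choices, the control's vector is unconstrained.

- ▶ **If $h=(0,1)$:** The last $m-k$ cases are forced to $v_u=-e$, so their terms vanish. Every other term is at most 1, so $nF\le k+1<mq$. The set consisting of the anchor and the first $k$ further cases is feasible, so $n\,\mathrm{OPT}\ge k+1\ge mq-1$.
- ▶ **If $h=(1,0)$:** The constraints say exactly that $a_u\ge a$ for each of the $m$ further cases. Give these cases one common vector at angle $a$ from $e$, and let the control's $w$ bisect that angle. Each of their terms equals $q$, and the anchor's term is nonnegative. This solution has $nF\ge mq$.

Every optimum therefore has $h=(1,0)$, and its rounding selects each further case with probability at most $1-a/\pi=p$. Thus
$$\frac{\mathbb E\operatorname{sens}(S)}{\mathrm{OPT}}\le\frac{1+mp}{mq-1},$$
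which is below $\beta$ for large $m$. ∎

## 6. Extensions & Caveats

**A. What the Same Proof Gives.**

- ▶ **Suboptimal Solutions:** Step 1 does not use optimality. Summing (2), with $i$ the case of each pair, gives $\mathbb E\operatorname{sens}(S)\ge\alpha F(v)$ for every feasible solution. If the $y_i$ are aligned as in Step 2 before rounding, then $\mathbb E\operatorname{val}(S)\ge\alpha F(v)$ also holds.
- ▶ **Convex Normalization:** The proof never changes $h$. Theorem 1 therefore also holds with $\|h\|_2\le1$ in place of the nonconvex condition $\|h\|_2=1$. Proposition 3 is claimed only for the equality version, which is the one Worah states.

**B. Caveats.**

- ▶ **Scope:** Theorem 1 concerns the rounded set $S$. It does not say that $S$ satisfies the margin constraints or equals $\{i:\langle h,x_i\rangle\le-\theta\}$. Worah's separate theorems on specificity and expected margin are neither used nor reproved.
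- ▶ **Source:** The program and the statement come from Worah's poster and proceedings abstract. The poster does not define OPT, and I take it to be the integral optimum of the displayed program. Theorem 1 covers both the abstract's approximation claim and, with this meaning of OPT, the poster's sensitivity claim.
- ▶ **Comparison:** I did not have access to the proof in the proceedings version, so I cannot compare the two line by line or rule out shared steps. The agreement of the constants suggests that the same planar configuration is extremal there. I know of no other proof of the theorem.

**References:** Worah, "A Goemans-Williamson type algorithm for identifying subcohorts in clinical trials" (*AISTATS*, 2026; PMLR 300:3394–3402; and the poster of the same title); Goemans & Williamson (*J. ACM* 42:1115–1145, 1995); Feige & Goemans (*ISTCS*, 1995); Lewin, Livnat & Zwick (*IPCO*, 2002); Brakensiek, Huang, Potechin & Zwick, "Separating MAX 2-AND, MAX DI-CUT and MAX CUT" (*FOCS*, 2023; arXiv:2212.11191).

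**AI Use Statement:** An AI system produced the proofs and text of this note.
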